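# Crystallization in the Many-Point Angular-Energy Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_N$ be the sum of the cosines of all angles formed by $N$ distinct points of $\mathbb R^3$. Mouchet conjectured in 2005 that its maximum is asymptotic to $2N^3/9$. We determine what happens below this order. The maximum is
$$\tfrac29N^3-\tfrac12N^2-\Bigl(\tfrac{\sqrt3}{2\pi}\Bigr)^{3/2}\zeta(\tfrac32)L_{-3}(\tfrac32)\,N^{3/2}+o(N^{3/2}).$$
Although the points are unconstrained, every maximizer is hollow, and all but $o(N)$ of its points lie in a single spherical layer that is locally a triangular lattice. We also prove crystallization for a two-parameter family of attractive–repulsive pair energies. In $\mathbb R^9$ and $\mathbb R^{25}$ the layers are the $E_8$ and Leech lattices. The proofs extend the known sharp Gaussian minorants of these lattices to points that may leave the layer. Interior points are excluded by a separate biharmonic argument.

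## 1. Introduction and precise scope

Mouchet [18] bounded the ground-state energy of $N$ attracting Coulomb particles by the maximum of an angular sum, and stated conjectures for $N=5,6,8$ and $N\to\infty$. The problem reappears in Hiriart-Urruty's collection [15]. Zhao [23] recently disproved the exact eight-point statement by optimizing over square antiprisms, and noted that further claims need bounds valid for arbitrary configurations.

We treat arbitrary configurations for large $N$. The aim is to describe the maximizers at the scale of the distance between neighbouring points.

### 1.1 The objective and the main theorem

For distinct points $X=(x_1,\dots,x_N)$ of $\mathbb R^d$, put
$$F_N(X)=\sum_{i=1}^N\ \sum_{\substack{j<k\\ j,k\ne i}}\frac{(x_j-x_i)\cdot(x_k-x_i)}{|x_j-x_i|\,|x_k-x_i|}.$$
This quantity is invariant under similarities. We call $X$ *centred* if $\sum x_i=0$, and *normalized* if in addition $\sum|x_i|^2=N$.

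**Conjecture 1.1 (Mouchet's $(C_\infty)$ [18, Conjecture 4]).** For $d=3$, the maximizers become uniformly distributed on a sphere, and $\sup F_N=\frac29N^3+o(N^3)$.

Throughout, $d=n+1$ with $n\in\{2,8,24\}$, and $\Lambda\subset\mathbb R^n$ is respectively the triangular, $E_8$ or Leech lattice of covolume one. Let $\sigma$ be the uniform probability measure on the unit sphere $S^n$, and let
$$R=(N/|S^n|)^{1/n}$$
be the radius of the sphere of area $N$.

We say that a sequence of $N$-point configurations *crystallizes* if, for every $\rho>0$ and $0<\varepsilon<1/4$, all but $o(N)$ indices $i$ have the following two properties.

- The point $x_i$ is within $\varepsilon/R$ of $S^n$.
- There is a linear isometry $O:\mathbb R^n\to x_i^\perp$ such that each point of norm at most $\rho$ in either of the families $(R(x_j-x_i))_{j\le N}$ and $O\Lambda$ is within $\varepsilon$ of exactly one point of the other family.

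**Theorem 1.2 (Hollow triangular crystal).** *Let $d=3$, let $L_{-3}(s)=1-2^{-s}+4^{-s}-5^{-s}+\cdots$, and put*
$$\kappa=\Bigl(\frac{\sqrt3}{2\pi}\Bigr)^{3/2}\zeta(3/2)\,L_{-3}(3/2)=0.2661\ldots$$

*(i) The supremum of $F_N$ is attained, and*
$$\max F_N=\tfrac29N^3-\tfrac12N^2-\kappa N^{3/2}+o(N^{3/2}).$$

*(ii) There are absolute constants $C,\gamma>0$ such that every normalized maximizer satisfies*
$$\max_i\bigl||x_i|-1\bigr|\le CN^{-\gamma}.$$
*The measures $N^{-1}\sum\delta_{x_i}$ converge weakly to $\sigma$.*

*(iii) Every sequence of normalized maximizers crystallizes, and $N^{-1}\sum_i\bigl||x_i|-1\bigr|=o(N^{-1/2})$.*

The leading term in Conjecture 1.1 already follows from Lemma 2.1 below and an inequality of Buja, Logan, Reeds and Shepp [6]. The finer statements do not, because the continuum problem in $\mathbb R^3$ is degenerate. Its effective confining potential vanishes on the whole unit ball and grows only cubically outside; see (6.1). Thickening the sphere by one interparticle distance changes $F_N$ at exactly the order $N^{3/2}$. Buckled layers and multiple layers therefore compete at that order, and the effective potential does not penalize interior points at all.

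### 1.2 Pair energies and higher dimensions

Assume
$$2\le\alpha\le4,\qquad 0<\beta<2,\qquad\text{and }\alpha\beta\ge2\text{ if }d=3.\tag{1.1}$$
Write $I_s=\iint|x-y|^s\,d\sigma\,d\sigma$, and define
$$W(z)=A|z|^\alpha-|z|^\beta,\qquad A=\frac{\beta I_\beta}{\alpha I_\alpha},\qquad \mathcal H(X)=\sum_{i,j}W(x_i-x_j).$$
The value of $A$ only fixes the unit of length. Put $W_0=-(1-\beta/\alpha)I_\beta$ and $Z_\beta=-\zeta_\Lambda(-\beta)$, where $\zeta_\Lambda(s)$ is the analytic continuation of $\sum_{\lambda\in\Lambda\setminus0}|\lambda|^{-s}$.

**Theorem 1.3 (Crystallization for pair energies).** *Let $d\in\{3,9,25\}$ and assume (1.1). Then*
$$\min_{(\mathbb R^d)^N}\mathcal H=W_0N^2+Z_\beta|S^n|^{\beta/n}N^{1-\beta/n}+o(N^{1-\beta/n}).$$
*Every sequence of centred configurations with $\mathcal H(X)\le\min\mathcal H+o(N^{1-\beta/n})$ crystallizes.*

Among exponents with $0<\beta<2\le\alpha\le4$, condition (1.1) is exactly the range in which the continuum minimizer is a sphere [14]. The angular energy corresponds to $(\alpha,\beta)=(2,1)$, which lies on the boundary $\alpha\beta=2$.

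**Corollary 1.4.** *For $d=9$ and $d=25$, normalized maximizers of $F_N$ crystallize, and*
$$\max F_N=\tfrac18I_1^2N^3-\tfrac12N^2-\tfrac14I_1Z_1|S^n|^{1/n}N^{2-1/n}+o(N^{2-1/n}).$$

### 1.3 Earlier work and quoted results

Shells for power-law energies have been studied at the level of measures in [1, 6, 14]. We know of no earlier description of the microscopic structure of the corresponding unconstrained $N$-point minimizers. For points constrained to a sphere, Stolarsky [22] and Beck [3] found the order of the second term in the maximal sum of distances. Brauchart, Hardin and Saff [5] conjectured the zeta-function coefficient for that constrained problem.

We use three external results.

**Theorem A (Sharp Gaussian minorants).** *For every $t>0$ there is a real radial Schwartz function $f_t$ on $\mathbb R^n$ with $f_t(x)\le e^{-\pi t|x|^2}$ and $\hat f_t\ge0$. The first inequality is an equality on $\Lambda\setminus0$, and the second on $\Lambda^*\setminus0$.*

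Here $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For $n=8,24$ this is due to Cohn, Kumar, Miller, Radchenko and Viazovska [11, Lemma 6.2]. For $n=2$ it is proved in the 2026 preprint [20], where it is stated in Section 1.2. Theorem 1.2(ii) does not depend on Theorem A.

**Theorem B (Frank–Matzke [14, Theorem 1], rescaled).** *Under (1.1), $\sigma$ minimizes $\iint W(x-y)\,d\mu\,d\mu$ among probability measures on $\mathbb R^d$.*

The case $(\alpha,\beta)=(2,1)$ is the inequality of [6].

**Theorem C (Levenshtein, Odlyzko–Sloane, Bannai–Sloane; see [2] and [12, Chapters 13–14]).** *The kissing number of $\mathbb R^n$ equals the number $\tau\in\{6,240,196560\}$ of minimal vectors of $\Lambda$. Up to isometry and scale, these vectors form the only optimal kissing configuration.*

Several ideas are also borrowed. The linear programming bound with a background measure comes from [8, 10], and its integration over Gaussian scales from [21]. The flat analogue of Proposition 3.1, without heights, is [16, Theorem 4.1]. The integrality argument in Section 5 is that of [9, Section 8]; see [7] for a recent uniqueness theorem in flat space.

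## 2. Reducing the angular sum to a discrepancy

### 2.1 A duality for arbitrary configurations

**Lemma 2.1.** *Let $N\ge3$, $(\alpha,\beta)=(2,1)$ and $m=I_1N/2$. Then*
$$\max F_N=-\frac m2\min\mathcal H-\binom N2.\tag{2.1}$$
*Up to translation and dilation, the maximizers of $F_N$ are exactly the minimizers of $\mathcal H$. A centred minimizer has distinct points and satisfies*
$$\sum_{j\ne i}\frac{x_i-x_j}{|x_i-x_j|}=mx_i,\qquad \mathcal H(X)=-m\sum_i|x_i|^2.\tag{2.2}$$

*Proof.* Let $v_i(X)$ denote the sum of unit vectors in (2.2). Expanding its square gives the vertex identity used in [23]:
$$F_N=\tfrac12\sum_i|v_i|^2-\binom N2.$$
For centred $Y$ we have $\mathcal H(Y)=m\sum|y_i|^2-2\sum_{i<j}|y_i-y_j|$. Moreover,
$$\sum_iv_i(X)\cdot y_i=\sum_{i<j}\frac{x_i-x_j}{|x_i-x_j|}\cdot(y_i-y_j)\le\sum_{i<j}|y_i-y_j|,\tag{2.3}$$
with equality for $Y=X$. This is the majorization step of multidimensional scaling [13]. Taking the centred configuration $Y=v(X)/m$ gives
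$$\min\mathcal H\le\mathcal H(Y)\le-\frac1m\sum_i|v_i(X)|^2.\tag{2.4}$$

A centred minimizer of $\mathcal H$ exists by coercivity. Suppose two of its points coincide, and move one of them by $\pm\varepsilon$ in a fixed direction. Averaged over the sign, the sum of distances grows by at least $\varepsilon$, while the quadratic term changes by $O(\varepsilon^2)$. This contradicts minimality. Hence the points are distinct, and stationarity gives (2.2). Thus (2.4) is an equality at a minimizer, which proves (2.1).

Conversely, let $X$ maximize $F_N$. Then $Y=v(X)/m$ minimizes $\mathcal H$, and equality holds in (2.3). So $y_i-y_j=c_{ij}(x_i-x_j)$ with $c_{ij}>0$. A collinear triple contributes $1$ to $F_N$ and any other triple contributes more, so $X$ is not collinear. The three ratios of a nondegenerate triangle agree. If $x_i,x_j,x_k$ are collinear, a point $x_l$ off their line gives $c_{ij}=c_{il}=c_{ik}$. Hence all ratios agree, and $Y$ is homothetic to $X$. ∎

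### 2.2 Splitting off the sphere

For a compactly supported signed measure $\nu$, put $D_s(\nu)=-\iint|x-y|^s\,d\nu\,d\nu$. Let
$$\nu_X=\sum_i\delta_{x_i}-N\sigma,\qquad \Phi=W*\sigma-W_0.$$

**Lemma 2.2.** *The function $\Phi$ is nonnegative and vanishes on $S^n$, and*
$$\mathcal H(X)=W_0N^2+2N\sum_i\Phi(x_i)-AD_\alpha(\nu_X)+D_\beta(\nu_X).\tag{2.5}$$
*If $X$ is centred, then $D_\alpha(\nu_X)\le0$. If $X$ lies on $S^n$ and $0<s<2$, then $|D_\alpha(\nu_X)|\le C_sD_s(\nu_X)$.*

*Proof.* The function $\Phi$ vanishes on $S^n$ by symmetry. Testing Theorem B with $(1-\varepsilon)\sigma+\varepsilon\delta_x$ gives $\Phi\ge0$. Expanding the quadratic form about $N\sigma$ gives (2.5).

For $2<\alpha<4$, the function $|z|^\alpha$ is a positive multiple of
$$\int_0^\infty\bigl(e^{-t|z|^2}-1+t|z|^2\bigr)t^{-1-\alpha/2}dt.$$
If $X$ is centred, $\nu_X$ has zero mass and zero first moment, so only the positive definite Gaussian contributes. This sign was observed by Lopes [17]. The cases $\alpha=2,4$ follow by continuity.

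On the sphere, expand $|x-y|^s=(2-2x\cdot y)^{s/2}$ in the positive definite kernels $(x\cdot y)^k$. For $0<s<2$ and $k\ge1$, the coefficients are negative and of exact order $k^{-1-s/2}$. For the exponent $\alpha$ they are $O(k^{-1-\alpha/2})$. Termwise comparison gives the last claim. ∎

### 2.3 Gaussian scales

Let $g_t(z)=e^{-\pi t|z|^2}$. With $c_\beta=-\pi^{-\beta/2}/\Gamma(-\beta/2)>0$,
$$-|z|^\beta=c_\beta\int_0^\infty(g_t(z)-1)\,t^{-1-\beta/2}dt.\tag{2.6}$$
Let $\omega$ be surface measure on $\Sigma=RS^n$, which has mass $N$. Define
$$y_i=Rx_i,\qquad z_i=|y_i|-R,\qquad \tilde\nu=\sum_i\delta_{y_i}-\omega,$$
$$E_t(X)=\frac1N\iint g_t(x-y)\,d\tilde\nu\,d\tilde\nu\ge0.$$
Since $\tilde\nu$ has mass zero,
$$D_\beta(\nu_X)=NR^{-\beta}c_\beta\int_0^\infty E_t(X)\,t^{-1-\beta/2}dt.\tag{2.7}$$
The lattice counterpart of $E_t$ is
$$e(t)=\sum_{\lambda\in\Lambda}g_t(\lambda)-t^{-n/2}=t^{-n/2}\sum_{\xi\in\Lambda^*\setminus0}e^{-\pi|\xi|^2/t}>0,\tag{2.8}$$
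where the second equality is Poisson summation. The Mellin representation of $\zeta_\Lambda$ gives
$$Z_\beta=c_\beta\int_0^\infty e(t)\,t^{-1-\beta/2}dt.\tag{2.9}$$

## 3. A Gaussian certificate that controls the heights

Theorem A concerns $\mathbb R^n$, whereas our points range over $\mathbb R^{n+1}$. We multiply the minorant by a Gaussian in the radial variable. This preserves both of its sign conditions, and its slack then penalizes every point that leaves the sphere.

**Proposition 3.1.** *For each $t>0$ there is $S_t>0$ such that, uniformly over $X\in(\mathbb R^d)^N$ as $N\to\infty$,*
$$E_t(X)\ge e(t)+\frac{2S_t}N\sum_i\bigl(1-e^{-\pi tz_i^2}\bigr)-o(1).\tag{3.1}$$

*Proof.* Constants may depend on $t$, and we regard radial functions as functions of the radius. On $\mathbb R^n$ put $s=g_t-f_t\ge0$ and $S_t=\int s$. Poisson summation and Theorem A give $\hat f_t(0)-f_t(0)=\sum_{\lambda\ne0}g_t(\lambda)$. Also $f_t(0)=\int\hat f_t\ge0$. Hence
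$$s(0)-S_t=e(t),\qquad s(0)\le1.\tag{3.2}$$
In particular $s(0)>0$, so $S_t>0$.

*Step 1: a counting bound.* The right side of (3.1) is bounded, so we may assume $E_t\le C$. Since $g_t*\omega\le C$ everywhere, it follows that $\sum_{i,j}g_t(y_i-y_j)\le CN$. Thus $\sum_Q|\tilde\nu|(Q)^2\le CN$, where $Q$ runs over a grid of unit cubes. By Cauchy–Schwarz,
$$\iint(1+|x-y|)^{-d-1}\,d|\tilde\nu|\,d|\tilde\nu|\le CN.\tag{3.3}$$

*Step 2: separating the variables.* Let $\nu_0$ be the restriction of $\tilde\nu$ to the shell $\bigl||x|-R\bigr|\le\sqrt R$. Let $N'$ be the number of points outside this shell. We keep their diagonal terms and drop their other interactions with points, which are positive. This gives
$$NE_t\ge\iint g_t(x-y)\,d\nu_0\,d\nu_0+N'-2N^2e^{-\pi tR}.\tag{3.4}$$
In the shell, write $x'=Rx/|x|$ and $H(x,y)=e^{-\pi t(|x|-|y|)^2}$. We have
$$|x-y|^2=(|x|-|y|)^2+\frac{|x||y|}{R^2}|x'-y'|^2.$$
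Consequently,
$$g_t(x-y)=H(x,y)\Bigl[g_t(x'-y')+O\bigl(R^{-1/2}(1+|x'-y'|)^{-d-1}\bigr)\Bigr].\tag{3.5}$$
The same identity and (3.3) give
$$\iint H(x,y)(1+|x'-y'|)^{-d-1}\,d|\nu_0|\,d|\nu_0|\le CN.\tag{3.6}$$

*Step 3: moving the minorant to the sphere.* Given $\varepsilon>0$, there is a real radial $\varphi\in C_c^\infty(\mathbb R^n)$ with
$$|f_t-\varphi*\varphi|\le\varepsilon(1+|\cdot|)^{-d-1}.$$
Indeed, $\hat f_t$ is a Schwartz limit of functions $\chi^2(\hat f_t+\delta)$, with $\chi$ a smooth radial cutoff and $\delta>0$. Take the inverse Fourier transform of $\chi(\hat f_t+\delta)^{1/2}$ and truncate it smoothly.

The kernel
$$P_R(x',y')=\int_\Sigma\varphi(|x'-p|)\,\varphi(|y'-p|)\,d\omega(p)$$
is positive definite. It vanishes when $|x'-y'|$ exceeds a constant independent of $R$. Since $\Sigma$ flattens at bounded scales, $P_R-(\varphi*\varphi)(|x'-y'|)\to0$ uniformly.

The kernel $H$ is also positive definite, and hence so is $HP_R$. Discarding its nonnegative contribution and using (3.5) and (3.6), we obtain
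$$\iint g_t(x-y)\,d\nu_0\,d\nu_0\ge\iint H(x,y)\,s(|x'-y'|)\,d\nu_0\,d\nu_0-C\varepsilon N-o(N).$$

*Step 4: the slack.* The kernel on the right is nonnegative, so we may drop its off-diagonal point–point terms. The integral $\int_\Sigma s(|x'-p|)\,d\omega(p)$ does not depend on $x'$ and tends to $S_t$. The double integral is therefore at least
$$(N-N')s(0)-2S_t\sum_ie^{-\pi tz_i^2}+NS_t-o(N).$$
Insert this in (3.4), apply (3.2), and let $\varepsilon\to0$. ∎

## 4. Configurations that attain the bound

We cover the sphere with weighted lattice patches and then round the weights. Smooth weights prevent long-range errors at the seams.

Fix $0<\delta<1/2$. For finitely many rotations $O_k$, consider the charts $\phi_k(x)=O_k(x,\sqrt{1-|x|^2})$. Choose a smooth partition of unity $(\chi_k)$ on $S^n$ such that:

- $\chi_k\ge0$ is supported in $\phi_k(\{|x|\le\delta\})$;
- outside a closed set of $\sigma$-measure at most $\delta$, every $\chi_k$ takes only the values $0$ and $1$.

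One obtains it by mollifying the indicators of a fine partition into cells with null boundaries.

The charts do not decrease distances. For $|x|\le\delta$, their Jacobian $J$ and the singular values of $D\phi_k$ lie in $[1,1+\delta]$. Put $w_k=J\,\chi_k\circ\phi_k\in C_c^\infty(\mathbb R^n)$. With independent uniform shifts $\theta_k\in\mathbb R^n/\Lambda$, define
$$\mu=\sum_k\ \sum_{\lambda\in\Lambda+\theta_k}w_k(\lambda/R)\,\delta_{R\phi_k(\lambda/R)}.$$
Then $\mathbb E\mu=\omega$.

**Lemma 4.1.** *For every $0<\beta<2$,*
$$\limsup_{N\to\infty}N^{-1}\mathbb ED_\beta(\mu-\omega)\le(1+\delta)^{n+\beta}Z_\beta.$$

*Proof.* Constants may depend on $\delta$. Write $\operatorname{Err}(h)=\sum_\Lambda h-\int_{\mathbb R^n}h$. Poisson summation gives
$$|\operatorname{Err}(h)|\le C_l\|\nabla^lh\|_{L^1}\qquad(l>n).\tag{4.1}$$
Different patches are independent, so their cross terms have mean zero. Averaging over the shifts and using (2.6),
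$$\mathbb ED_\beta(\mu-\omega)=c_\beta R^n\sum_k\int w_k(x)\int_0^\infty\operatorname{Err}(h_{k,x,t})\,t^{-1-\beta/2}\,dt\,dx,\tag{4.2}$$
where
$$h_{k,x,t}(\lambda)=w_k(x+\lambda/R)\bigl[g_t\bigl(R\phi_k(x+\lambda/R)-R\phi_k(x)\bigr)-1\bigr].$$

We claim that $|\operatorname{Err}(h_{k,x,t})|\le C\min(1,t)$. Use (4.1) with $l=n+2$. The term $-1$ by itself contributes $O(R^{-2})$.

- If $t\ge1$, the Gaussian term is bounded by $Cg_1(\lambda)$.
- If $R^{-2}\le t\le1$, the derivatives of order $l$ of the Gaussian term are bounded by $Ct^{l/2}g_{t/2}(\lambda)$. Their $L^1$ norm is $O(t)$.
- If $t\le R^{-2}$, then $h_{k,x,t}$ is a function of $\lambda/R$ with bounded support and $C^l$ norm $O(tR^2)$. Again $\|\nabla^lh_{k,x,t}\|_{L^1}=O(t)$.

This proves the claim, so dominated convergence applies in (4.2).

For fixed $t$, we have $\operatorname{Err}(h_{k,x,t})\to w_k(x)\operatorname{Err}(g_t\circ B)$, where $B=D\phi_k(x)$. By Poisson summation,
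$$\operatorname{Err}(g_t\circ B)=\frac{t^{-n/2}}J\sum_{\xi\in\Lambda^*\setminus0}e^{-\pi\,\xi\cdot(B^TB)^{-1}\xi/t}\le\frac{(1+\delta)^n}J\,e\bigl((1+\delta)^2t\bigr).$$
Finally, $\sum_k\int w_k^2/J=\sum_k\int_{S^n}\chi_k^2\le|S^n|$. Now (2.9) gives the result. ∎

**Proposition 4.2.** *There are random $N$-point configurations $X$ on $S^n$ such that, for every $0<\beta<2$,*
$$\limsup_{N\to\infty}\frac{R^\beta}N\,\mathbb ED_\beta(\nu_X)\le(1+\delta)^{n+\beta}Z_\beta+C\delta^{1-\beta/n},$$
*with $C$ independent of $\delta$. Consequently, under (1.1),*
$$\min\mathcal H\le W_0N^2+(Z_\beta+o(1))NR^{-\beta}.\tag{4.3}$$

*Proof.* By (4.1), the mass of $\mu$ differs from $N$ by $O(R^{-K})$ for every $K$. For large $N$, change one atom of weight at least $1$ to make the mass exactly $N$. This changes $D_\beta(\mu-\omega)$ by $o(1)$.

Split each weight into its integer and fractional parts. The fractional parts have an integer total $N_1$. Where $\chi_k=1$, the original weight lies in $[1,1+\delta]$. The exceptional set carries expected mass at most $\delta N$. Hence $\mathbb EN_1\le2\delta N+1$.

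Fix a $1/n$-Hölder surjection $[0,1]\to S^n$, for instance a Hilbert curve followed by a Lipschitz map. Order the fractional atoms by chosen preimages. Cut them into $N_1$ consecutive probability measures $\pi_j$, splitting atoms when necessary. The diameters $\ell_j$ of their supports in $\Sigma$ satisfy $\sum\ell_j^n\le CN$.

As in jittered sampling, replace each $\pi_j$ by one point drawn from it, independently for different $j$. Together with the integer parts, this gives $N$ points. The replacements have mean zero, so the conditional expectation of $D_\beta$ increases by
$$\sum_j\iint|x-y|^\beta\,d\pi_j\,d\pi_j\le\sum_j\ell_j^\beta\le N_1^{1-\beta/n}(CN)^{\beta/n}.$$
Jensen's inequality, Lemma 4.1 and rescaling give the first assertion.

Apply it also to an exponent $s\in(\beta,2)$. Lemma 2.2 then gives
$$\mathbb E|D_\alpha(\nu_X)|=O(NR^{-s})=o(NR^{-\beta}).$$
Take expectations in (2.5) and let $\delta\to0$ to obtain (4.3). ∎

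## 5. From the energy to the lattice

*Proof of Theorem 1.3.* For centred $X$, Lemma 2.2 gives $\mathcal H(X)\ge W_0N^2+D_\beta(\nu_X)$. Proposition 3.1, Fatou's lemma, (2.7) and (2.9) show that along any sequence
$$D_\beta(\nu_X)\ge(Z_\beta-o(1))NR^{-\beta}.\tag{5.1}$$
Together with (4.3), this proves the expansion.

Now consider a centred sequence with $\mathcal H(X)\le\min\mathcal H+o(NR^{-\beta})$.

*Step 1: every Gaussian scale is sharp.* We have $0\le(e(t)-E_t)_+\le e(t)$, and the middle term tends to zero pointwise. The integrals of $E_t$ against $t^{-1-\beta/2}dt$ converge to that of $e(t)$. Hence $E_t\to e(t)$ in $L^1(t^{-1-\beta/2}dt)$.

By the Fourier representation of the Gaussian, $t^{d/2}E_t$ is nondecreasing in $t$. Since $e$ is continuous, $E_t\to e(t)$ for every $t>0$. Proposition 3.1 now yields
$$\#\{i:|z_i|>\eta\}=o(N)\qquad\text{for every }\eta>0.\tag{5.2}$$

*Step 2: the distances.* The function $g_t*\omega$ is uniformly bounded, and it tends to $t^{-n/2}$ at points whose distance from $\Sigma$ tends to zero. Expanding $E_t$ and using (5.2), we get
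$$\frac1N\sum_{i\ne j}g_t(y_i-y_j)\longrightarrow\sum_{\lambda\in\Lambda\setminus0}g_t(\lambda)\qquad(t>0).$$
The continuity theorem for Laplace transforms gives
$$\frac1N\sum_{i\ne j}\delta_{|y_i-y_j|}\longrightarrow\sum_{\lambda\in\Lambda\setminus0}\delta_{|\lambda|}\quad\text{vaguely on }[0,\infty).\tag{5.3}$$

Let $\mathcal L$ be the set of nonzero lengths in $\Lambda$, and let $r_0=\min\mathcal L$. We need the following consequence of (5.3). If $\mathcal B$ is a set of $o(N)$ indices, then for fixed $\rho$,
$$\#\{(i,j):i\in\mathcal B,\ |y_i-y_j|\le\rho\}=o(N).\tag{5.4}$$
To see this, tile space by cubes $Q$ of diameter $r_0/2$. Let $n_Q$ count all points in $Q$, and let $b_Q$ count those indexed by $\mathcal B$. By (5.3), $\sum n_Q(n_Q-1)=o(N)$. So $\sum n_Q^2=O(N)$ and $\sum b_Q^2=o(N)$, and Cauchy–Schwarz gives (5.4).

*Step 3: the number of neighbours.* By (5.2)–(5.4), there is a sequence $\eta_N\to0$ such that all but $o(N)$ indices $i$ are *regular* in the following sense. The points within $1/\eta_N$ of $y_i$ have $|z_j|\le\eta_N$, and their mutual distances are within $\eta_N$ of $\mathcal L$.

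Take any sequence of regular indices. Translate $y_i$ to the origin and rotate $y_i^\perp$ to $\mathbb R^n$. Along a subsequence, the configurations converge locally, without multiplicities, to a set $Y\subset\mathbb R^n$. This set contains $0$, and all its nonzero distances lie in $\mathcal L$.

Call two points *neighbours* if their distance is at most $1.1r_0$. This threshold is below the second length of $\Lambda$. By Theorem C and the compactness just described, a regular point has at most $\tau$ neighbours once $N$ is large.

By (5.3), the mean number of neighbours tends to $\tau$. By (5.4), irregular points contribute $o(1)$ to this mean. So all but $o(N)$ points have exactly $\tau$ neighbours. Using (5.4) again, we may discard $o(N)$ further indices so that, in each limit $Y$, every point has exactly $\tau$ neighbours.

*Step 4: identifying the limit.* By Theorem C, the neighbours of $0$ in $Y$ are the minimal vectors of an isometric copy $\Lambda'$ of $\Lambda$. These vectors generate $\Lambda'$.

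If $n=2$, the neighbours of each point form a regular hexagon, which is determined by any one of them. Hence $\Lambda'\subset Y$. The covering radius of $\Lambda'$ is less than $r_0$, so $Y=\Lambda'$.

If $n=8$ or $24$, all squared distances in $Y$ are even integers. By polarization, all inner products in $Y$ are integers, so $Y\subset(\Lambda')^*=\Lambda'$. Since every point has $\tau$ neighbours, $Y$ is invariant under addition of minimal vectors. Again $Y=\Lambda'$.

Thus every local limit along the retained indices is a copy of $\Lambda$ in the tangent hyperplane. By compactness, the sequence crystallizes. ∎

## 6. No point stays away from the sphere

Crystallization allows $o(N)$ exceptional points. A single interior point costs $O(1)$ in $\mathcal H$, which is far below the error in Theorem 1.3. We therefore exclude such points by a direct comparison.

In this section $d=3$ and $(\alpha,\beta)=(2,1)$, so $I_1=4/3$. The potential $U=|\cdot|*\sigma$ equals $1+|x|^2/3$ in the unit ball and $|x|+1/(3|x|)$ outside it. Hence
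$$\Phi(x)=1+\frac{|x|^2}3-U(x)=\frac{(|x|-1)_+^3}{3|x|}.\tag{6.1}$$
Let $X$ be a centred minimizer of $\mathcal H$. It also minimizes
$$\mathcal K(X)=\frac{2N}3\sum_i|x_i|^2-\sum_{i,j}|x_i-x_j|=-\frac23N^2+2N\sum_i\Phi(x_i)+D_1(\nu_X),\tag{6.2}$$
because $\mathcal K\ge\mathcal H$, with equality for centred configurations.

Write $\nu=\nu_X$ and $u=|\cdot|*\nu$. By (2.2) and (4.3),
$$|x_i|<3/2,\qquad D_1(\nu)\le CN^{1/2}.$$
In $\nabla u$ we interpret $z/|z|$ as $0$ at $z=0$.

### 6.1 Two estimates and a Green function

**Lemma 6.1.** *For every Lipschitz function $\varphi$,*
$$\Bigl|\frac1N\int\varphi\,d\nu\Bigr|\le C\operatorname{Lip}(\varphi)\,N^{-3/8}.\tag{6.3}$$
*If $\psi$ is a smooth vector field supported in $\{|x|\le2\}$ with $\psi(x)\cdot x\le0$ everywhere, then*
$$\int\psi\cdot\nabla u\,d\sigma\le C\|\psi\|_{C^2}N^{-1/2}.\tag{6.4}$$

*Proof.* We have $\Delta^2u=-8\pi\nu$ and $8\pi D_1(\nu)=\|\Delta u\|_2^2$. Subtract a constant from $\varphi$, cut it off outside $\{|x|\le2\}$, and mollify at scale $\eta$. This gives
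$$\Bigl|\int\varphi\,d\nu\Bigr|\le C\operatorname{Lip}(\varphi)\bigl(N\eta+N^{1/4}/\eta\bigr).$$
Taking $\eta=N^{-3/8}$ proves (6.3).

Next we prove a commutator bound of the kind used in [19]:
$$\Bigl|\int\psi\cdot\nabla u\,d\nu\Bigr|=\frac12\Bigl|\iint(\psi(x)-\psi(y))\cdot\frac{x-y}{|x-y|}\,d\nu\,d\nu\Bigr|\le C\|\psi\|_{C^2}D_1(\nu).\tag{6.5}$$
The middle kernel is continuous, so by mollification we may assume that $\nu$ is smooth. Then
$$-8\pi\int\psi\cdot\nabla u\,d\nu=\int\bigl(\Delta\psi\cdot\nabla u+2\nabla\psi:\nabla^2u\bigr)\Delta u-\frac12\int(\operatorname{div}\psi)\,|\Delta u|^2.$$
Now (6.5) follows from $\|\nabla u\|_6\le C\|\nabla^2u\|_2=C\|\Delta u\|_2$.

By (2.2) and (6.1), $\nabla u(x_i)=N\nabla\Phi(x_i)$. This is a nonnegative multiple of $x_i$, so $\sum_i\psi(x_i)\cdot\nabla u(x_i)\le0$. Therefore
$$N\int\psi\cdot\nabla u\,d\sigma\le-\int\psi\cdot\nabla u\,d\nu,$$
and (6.5) gives (6.4). ∎

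For $|a|<1$, put $[x,a]=(1-2a\cdot x+|a|^2|x|^2)^{1/2}$. Up to a constant factor, Boggio's Green function [4] for the bilaplacian in the unit ball is
$$G_a(x)=\frac{([x,a]-|x-a|)^2}{2[x,a]}\qquad(|x|\le1).$$
Extend it by zero. It is nonnegative and symmetric in $a$ and $x$, it vanishes with its gradient on $S^2$, and
$$G_a(a)=\tfrac12(1-|a|^2).$$
The function
$$G_a(x)+|x-a|=[x,a]-\frac{(1-|x|^2)(1-|a|^2)}{2[x,a]}$$
is smooth and biharmonic on the closed ball, because $1/[x,a]$ is harmonic there.

**Lemma 6.2.** *There is a smooth field $\psi_a:S^2\to\mathbb R^3$ with $\psi_a(x)\cdot x\le0$ and $\|\psi_a\|_{C^2}\le C(1-|a|)^{-K}$, where $K$ is absolute, such that*
$$\varphi(a)=\int\varphi\,d\sigma+\int\psi_a\cdot\nabla\varphi\,d\sigma+\frac1{8\pi}\int G_a\,\Delta^2\varphi\,dx\tag{6.6}$$
*for every $\varphi$ smooth on the closed ball. Moreover, for all $x\in\mathbb R^3$,*
$$\int\psi_a(y)\cdot\frac{y-x}{|y-x|}\,d\sigma(y)=G_a(x)+|x-a|-U(x).\tag{6.7}$$

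*Proof.* With boundary values taken from inside, Green's formula gives
$$\varphi(a)=\frac12\int\bigl(\varphi\,\partial_r\Delta G_a-\Delta G_a\,\partial_r\varphi\bigr)d\sigma+\frac1{8\pi}\int G_a\,\Delta^2\varphi\,dx.$$
Taking $\varphi=1$ shows that $\frac12\partial_r\Delta G_a$ has mean one. We can therefore solve $-\Delta_{S^2}q=\frac12\partial_r\Delta G_a-1$. The field
$$\psi_a=\nabla_{S^2}q-\tfrac12(\Delta G_a)\,x$$
then satisfies (6.6).

On $S^2$ we have $\Delta G_a=\partial_r^2G_a\ge0$, which gives the sign. Also $[x,a]=|x-a|\ge1-|a|$ there. The norm bound follows from the explicit formula and elliptic regularity on $S^2$.

Finally, apply (6.6) to the convolution of $|\cdot|$ with an arbitrary test function. This proves (6.7) in the sense of distributions, and both sides are continuous. ∎

### 6.2 Moving one point to the sphere

**Proposition 6.3.** *There are absolute constants $C,\gamma>0$ such that $\bigl||x_i|-1\bigr|\le CN^{-\gamma}$ for every $i$.*

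*Proof.* Suppose first that $|x_1|=1+h$ with $h>0$. Replace $x_1$ by $p=x_1/|x_1|$. The form $D_1$ is positive semidefinite on measures of mass zero, and $D_1(\delta_p-\delta_{x_1})=2h$. Minimality in (6.2) gives
$$2N\Phi(x_1)\le2\sqrt{2hD_1(\nu)}+2h.$$
By (6.1), $h\le CN^{-3/10}$.

Now suppose that $x_1=a$ with $|a|=1-h$ and $h>0$. Choose $p\in S^2$ with $u(p)\ge\int u\,d\sigma$, and put $b=(1-h/8)p$. We shall move $x_1$ to $p$ and displace the other points to compensate.

Extend $\psi_a$ and $\psi_b$ constantly along rays. Multiply them by a nonnegative radial cutoff that equals $1$ on $S^2$ and is supported within $h/2$ of it. After increasing $K$, both fields have $C^2$ norm at most $M=Ch^{-K}\ge1$. We may assume that $N$ is large and $M\le N^{1/2}$, since otherwise the claim already holds.

*Step 1: the potential at $a$.* Integrating (6.7) against $\nu$ gives
$$u(a)=\int u\,d\sigma+\int\psi_a\cdot\nabla u\,d\sigma-\sum_jG_a(x_j).$$
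Keep only $j=1$ in the last sum and use (6.4). Then
$$u(a)-u(p)\le-G_a(a)+CMN^{-1/2}.\tag{6.8}$$

*Step 2: displacing the other points.* Put $\psi=\psi_a-\psi_b$ and $x_j'=x_j+\psi(x_j)/N$, so that $x_1'=a$. By (6.7),
$$V(x):=\int\psi(y)\cdot\frac{y-x}{|y-x|}\,d\sigma(y)=G_a(x)-G_b(x)+|x-a|-|x-b|.\tag{6.9}$$
Let $T(z)$ be the Hessian of $|z|$. The kernel
$$P(x,y)=(\psi(x)-\psi(y))\cdot T(x-y)(\psi(x)-\psi(y)),\qquad P(x,x)=0,$$
is Lipschitz with constant $CM^2$.

The first variation of $\mathcal K$ vanishes at $X$, and each difference $x_i-x_j$ changes by at most $CM|x_i-x_j|/N$. Taylor's formula therefore gives
$$\mathcal K(X')-\mathcal K(X)=\frac2{3N}\sum_i|\psi(x_i)|^2-\frac1{2N^2}\sum_{i,j}P(x_i,x_j)+O(M^3/N).$$
By (6.3), we may replace the averages by integrals against $\sigma$, with error $O(M^2N^{-3/8})$.

The kernel $T(z)=O(1/|z|)$ is uniformly integrable on $S^2$, so $U\in C^2$ and $V\in C^1$. On $S^2$,
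$$T*\sigma=\tfrac23\,\mathrm{Id},\qquad T*(\psi\sigma)=-\nabla V.$$
The integrals thus reduce to $-\int\psi\cdot\nabla V\,d\sigma$. By (6.9), $V$ is smooth and biharmonic on the closed ball. Applying (6.6) at $a$ and at $b$, we get
$$\mathcal K(X')-\mathcal K(X)=V(b)-V(a)+O(M^3N^{-3/8}).\tag{6.10}$$

*Step 3: the displaced potential.* Uniformly in $x$,
$$\sum_j|x-x_j'|=NU(x)+u(x)+V(x)+O(M^2N^{-1/4}).\tag{6.11}$$
To prove this, write $|x_j'-x|-|x_j-x|$ as the integral of $z/|z|$ along the segment from $x_j-x$ to $x_j'-x$. Replace $z/|z|$ by the $\eta^{-1}$-Lipschitz map $z/\max(|z|,\eta)$, where $\eta=N^{-1/8}$.

This affects only indices with $|x_j-x|\le2\eta$. By (6.3), there are at most $C(N\eta^2+N^{5/8}/\eta)\le CN^{3/4}$ of them, so the total error is $O(MN^{-1/4})$. Evaluating the new map at the start of each segment costs $O(M^2/(N\eta))$. Replacing the resulting average by an integral costs $O(MN^{-3/8}/\eta)$. Restoring $z/|z|$ in that integral costs $O(M\eta^2)$. This proves (6.11).

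*Step 4: the comparison.* Obtain $X''$ from $X'$ by replacing $a$ with $p$. The change in the quadratic term of $\mathcal K$ cancels the contribution of $NU$ in (6.11). Hence
$$\mathcal K(X'')-\mathcal K(X')=2|p-a|+2\bigl(u(a)-u(p)\bigr)+2\bigl(V(a)-V(p)\bigr)+O(M^2N^{-1/4}).$$
From (6.9),
$$V(p)=|p-a|-h/8,\qquad V(a)+V(b)=G_a(a)-G_b(b).$$
Add (6.10), and use (6.8) and $G_a(a)\ge h/2$. We obtain
$$0\le\mathcal K(X'')-\mathcal K(X)\le-G_a(a)+\frac h4+CM^3N^{-1/4}\le-\frac h4+Ch^{-3K}N^{-1/4}.$$
Therefore $h^{3K+1}\le CN^{-1/4}$. ∎

*Proof of Theorem 1.2 and Corollary 1.4.* Insert Theorem 1.3, with $(\alpha,\beta)=(2,1)$, into (2.1). This gives the formula of Corollary 1.4 in all three dimensions.

For $n=2$, the lattice $\Lambda^*$ is a rotation of $\Lambda$. Integrating (2.8) term by term gives
$$Z_1=\frac1{4\pi^2}\sum_{\xi\in\Lambda^*\setminus0}|\xi|^{-3}=\frac6{4\pi^2}\Bigl(\frac{\sqrt3}2\Bigr)^{3/2}\zeta(3/2)L_{-3}(3/2).$$
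The coefficient of $N^{3/2}$ is therefore $-\frac13\sqrt{4\pi}\,Z_1=-\kappa$. This proves (i).

By (2.2), (2.5) and (4.3), a centred minimizer of $\mathcal H$ satisfies
$$\sum_i|x_i|^2=N+O(N^{-1/n}).\tag{6.12}$$
It differs from a normalized maximizer by a dilation of ratio $1+O(N^{-1-1/n})$, which affects none of the assertions. Crystallization now follows from Theorem 1.3, and (ii) follows from Proposition 6.3 and (6.3).

It remains to bound the mean distance from the sphere when $d=3$. Comparing (6.2), (4.3) and (5.1) gives $\sum\Phi(x_i)=o(N^{-1/2})$. By (6.1) and Hölder's inequality, $\sum(|x_i|-1)_+=o(N^{1/2})$. Then (6.12) gives $\sum(1-|x_i|)_+=o(N^{1/2})$, which completes (iii). ∎

## 7. Numerical size

The table compares $\kappa\approx0.2662$ with three small configurations. The decimals are illustrative and play no part in the proofs.

| Configuration | $N$ | $F_N$ | $\bigl(\frac29N^3-\binom N2-F_N\bigr)/N^{3/2}$ |
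|---|---|---|---|
| Regular octahedron | 6 | 28.971 | 0.274 |
| Best square antiprism [23] | 8 | 79.501 | 0.277 |
| Regular icosahedron | 12 | 306.747 | 0.271 |

## 8. Conclusion

For large $N$, maximizing the angular energy over all of $\mathbb R^3$ produces a hollow sphere that is almost everywhere one point thick and locally triangular. The triangular lattice determines the $N^{3/2}$ term of the maximum. In particular, Mouchet's lower bound $-\frac14\bigl(\binom N2+\max F_N\bigr)$ for the Coulomb ground-state energy equals
$$-\tfrac1{18}N^3+\tfrac\kappa4N^{3/2}+o(N^{3/2}).$$

The order proved here is local: the lattice orientation may vary over the sphere, and the number of defects is bounded only by $o(N)$. The exponent $\gamma$ has not been optimized. The unrestricted eight-point maximum is not determined.

## 9. Disclosure

The arguments and the text were produced by an AI system. They have not been refereed or formally verified.
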